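# Exact Calculation of the Generalized Gittins Index in Nearly Linear Time for Markov Chains of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Markov chain with $n$ states and a positive, state dependent probability of termination. Given a tree decomposition of its transition graph of width $\ell$, we calculate the generalized Gittins indices of all states exactly and deterministically in $n\ell^2(\log n)^{O(1)}$ arithmetic operations and comparisons. The bound does not depend on the rewards or the probabilities. It is nearly linear for chains on trees and for chains with bounded jumps on a line, and nearly quadratic for planar chains.

*MSC:* primary 60J22; 90C40; secondary 62L15; 68Q25

*Key words:* Gittins index, Markov chain, Optimal stopping, State elimination, Treewidth

**1. Introduction.** This paper has two aims. The first is to solve the optimal stopping problem for a finite Markov chain with termination by examining only a few aggregate quantities per state. The second is to calculate in the same way the Generalized Gittins Index (GGI) of Sonin (2008) at all states. For a chain of treewidth $\ell$, both tasks then have the $O(n\ell^2)$ cost of one sparse Gaussian elimination, up to logarithmic factors.

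Our setting is Sonin's *reward model with termination*. A Markov chain $(Z_i)$ moves on a set $X$ of $n\ge2$ states and one additional absorbing state $x_*$. The matrix $P=\{p(x,y)\}$ describes the transitions inside $X$. Its row sums $\beta(x)$ are the survival probabilities, and we assume throughout that $q(x)=1-\beta(x)>0$. A step made from $x$ brings a real reward $c(x)$, with $c(x_*)=0$. The GGI is

$$\alpha(x)=\sup_{\tau>0}\frac{E_x\sum_{i<\tau}c(Z_i)}{P_x(Z_\tau=x_*)},\tag{1}$$

where $\tau$ runs over stopping times. For constant $\beta$, the classical index of Gittins (1979) is $(1-\beta)\alpha(x)$.

Sonin's Gittins Index Elimination (GIE) algorithm finds all values (1) in $O(n^3)$ operations. Gast, Gaujal and Khun (2023) obtained $O(n^{2.5286})$ for the classical index. Neither bound takes account of the structure of the chain. Other algorithms, and the origins of the ideas we use, are discussed in Section 6.

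The *transition graph* joins distinct $x,y\in X$ if $p(x,y)+p(y,x)>0$. A *tree decomposition* is a tree of subsets of $X$, called bags, such that every edge lies in a bag and the bags containing any given state form a nonempty subtree. Its *width* is the largest size of a bag minus one. The least possible width is the *treewidth*.

We count arithmetic operations and comparisons of real numbers, together with ordinary bookkeeping, at unit cost. The notation $\tilde O(\cdot)$ hides a factor $(\log n)^{O(1)}$ with absolute constants. We write $u^\pm=\max(\pm u,0)$, and $1_A$ is the indicator of a set $A$.

**2. The Three Indices and Reduced Models.** Let $v(x,k)$ be the value of the stopping problem in which stopping at a state of $X$ brings the terminal reward $k$. Thus $v=\max(k,c+Pv)$. The retirement index, going back to Whittle (1980), is $w(x)=\inf\{k:v(x,k)=k\}$. The restart index $h(x)$, going back to Katehakis and Veinott (1987), is the optimal total reward from $x$ when the chain may be returned to $x$ at any time before termination. Theorem 1 of Sonin (2008) states that $\alpha(x)=h(x)=w(x)$. Our main result concerns the calculation of this common value.

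**Theorem 1.** *Suppose that a reward model with termination has $n$ nonabsorbing states and $\beta(x)<1$ for all $x$. Let a tree decomposition of its transition graph be given, with $O(n)$ bags and width at most $\ell$, where $1\le\ell\le n$. Then a deterministic algorithm calculates $\alpha(x)=h(x)=w(x)$ exactly, for all $x\in X$, in $\tilde O(n\ell^2)$ operations. The same bound holds for the exact solution of the optimal stopping problem with any terminal reward function on $X$.*

The difficulty is that the GIE algorithm eliminates states in decreasing order of the index. This order can destroy the sparsity of $P$.

**Example 1.** Let the transition graph be a star, with positive probabilities in both directions on each edge, and let $c/q$ have its unique maximum at the center. Here $\ell=1$. The GIE algorithm eliminates the center first, and all subsequent transition matrices are full. Forming them takes order $n^3$ operations.

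We shall work with reduced models without forming their matrices. For $C\subseteq X$ and a function $u$ on $X$, put

$$u^C=u+P_{XC}(I-P_{CC})^{-1}u_C .$$

Define $P^C$ by applying this transformation to every column of $P$. Then $P^C(x,y)$ is the total weight of the paths of positive length from $x$ to $y$ whose intermediate states lie in $C$. In particular, $\sum_{y\notin C}P^C(x,y)\le\beta(x)<1$. For $A$ disjoint from $C$, splitting paths at their first visit to $A$ after time zero gives

$$u^{C\cup A}=u^C+P^C(1_A\,u^{C\cup A}).\tag{2}$$

This equation determines $u^{C\cup A}$ uniquely. For one state $y\notin C$ it becomes

$$u^{C\cup\{y\}}=u^C+P^C(\cdot,y)\,\frac{u^C(y)}{1-P^C(y,y)}.\tag{3}$$

From now on a *model* is a pair $M=(C,U)$ of disjoint subsets of $X$. The states of $C$ are eliminated, decisions are made in the *pool* $U$, and stopping is compulsory elsewhere. We write $M/A=(C\cup A,U\setminus A)$. Put $r_k=c-kq$, and let $f_k$ be the solution on $U$ of

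$$f_k=r_k^C+P^C(1_Uf_k^+).\tag{4}$$

The right side is a monotone contraction. Hence $f_k$ exists, is unique and is continuous in $k$, and $f_{k'}-f_k\ge(k-k')q^C>0$ for $k'<k$. Let $\alpha_M(x)$ be the unique $k$ with $f_k(x)=0$. For $M=(\varnothing,X)$ the Bellman equation gives $f_k^+=v(\cdot,k)-k$, so $\alpha_M=w=\alpha$.

The first lemma is a form of the Elimination theorem of Sonin (1999).

**Lemma 1.** *Let $A\subseteq\{\alpha_M\ge k\}$ and $B\subseteq\{\alpha_M\le k\}$ be disjoint, and let $U'=U\setminus(A\cup B)$. The model $(C\cup A,U')$ has the same function $f_k$ on $U'$ as $M$. Moreover, $f_k\ge r_k^{C\cup A}$ on $U$, with equality if $U'=\varnothing$.*

*Proof.* Extend $f_k$ to $X$ by (4), and put $u=r_k+P(1_{U'}f_k^+)$. Since $f_k^+=f_k$ on $A$ and $f_k^+=0$ on $B$, we have $f_k=u^C+P^C(1_Af_k)$. By (2),
$$f_k=u^{C\cup A}=r_k^{C\cup A}+P^{C\cup A}(1_{U'}f_k^+).$$
All the assertions follow. ∎

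A list $x_1,\dots,x_j$ of distinct states of $U$ is *admissible at $k$* if $r_k^{C\cup\{x_1,\dots,x_{i-1}\}}(x_i)\ge0$ for each $i$. We use the following facts without further comment.

- Admissibility is preserved by taking an initial segment or decreasing $k$. An admissible list $A$ may be continued by a list admissible in $M/A$.
- By (3), the reduced function $r_k$ does not decrease along an admissible list. By Lemma 1 and induction, every state of the list has $\alpha_M\ge k$.
- If $U$ is listed in nonincreasing order of $\alpha_M$, every initial segment contained in $\{\alpha_M\ge k\}$ is admissible at $k$. To check the condition for $x_i$, apply the equality in Lemma 1 at the level $\alpha_M(x_i)$.

Let $\pi$ be the row vector $\mathbf 1^{\top}(I-P)^{-1}$. Then $\pi>0$ and $\pi P\le\pi$. With these weights, elimination obeys a balance law.

**Lemma 2.** *If $A\cap C=\varnothing$ and $u^{C\cup A}\ge0$ on $A$, then $u^{C\cup A}\ge u^C$ and*
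$$\sum_{x\notin C\cup A}\pi(x)\,[u^{C\cup A}(x)-u^C(x)]\le\sum_{x\in A}\pi(x)u^C(x).\tag{5}$$

*Proof.* By (2), $\delta=u^{C\cup A}-u^C\ge0$. Put $\psi=1_C\delta+1_Au^{C\cup A}\ge0$. Subtracting $u^C=u+P(1_Cu^C)$ from the same identity for $C\cup A$ gives $\delta=P\psi$. Therefore $\sum\pi\delta\le\sum\pi\psi$, which is (5). ∎

Taking $u=q$, we see that eliminating states of the pool cannot increase the sum of $\pi q^C$ over the pool. On the pool of a model define

$$\rho_k=\pi r_k^C,\qquad \mu=\pi q^C,\qquad d_k=\pi f_k^-,\qquad \mathcal E_k=\mathcal E_k(M)=\sum_{U}\rho_k^+ ,$$

with pointwise products. We call $\rho_k(x)$ the *mass* of $x$, $d_k(x)$ its *deficit*, and $\mathcal E_k$ the *excess*. If $\mathcal E_k=0$, then $r_k^C$ solves (4), so $\alpha_M\le k$ on $U$.

**Lemma 3.** *In every model the following hold.*

a) *$\rho_k^--\mathcal E_k\le d_k\le\rho_k^-$. In particular, $\rho_k(x)<-\mathcal E_k$ implies $\alpha_M(x)<k$.*

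b) *If $T\subseteq\{\alpha_M\le k\}$, then $\sum_{U\setminus T}\rho_k\ge-\sum_{U\setminus T}d_k$.*

c) *If $k'<k$ and $V=(k-k')\sum_U\mu$, then $\mathcal E_{k'}\le\mathcal E_k+V$ and $d_{k'}\ge d_k-2V$.*

*Proof.* The inequality $d_k\le\rho_k^-$ follows from $f_k\ge r_k^C$. Let $A=\{\alpha_M>k\}$. By Lemma 1, $r_k^{C\cup A}=f_k$ on $U$, so (5) gives
$$\sum_{U\setminus A}(-d_k-\rho_k)\le\sum_A\rho_k .$$
The terms on the left are nonnegative. Dropping those in $T$ proves b). Rearranging the same inequality gives $\sum_U(\rho_k^--d_k)\le\mathcal E_k$, which proves a).

The first assertion of c) is immediate. In the model $M/A$ the masses at $k$ equal $-d_k$. At $k'$ they are therefore at most $-d_k+V$, and the excess is at most $V$. Part a) and Lemma 1 give the second assertion outside $A$. On $A$ it is trivial. ∎

**3. Elimination with a Budget for the Problem of Optimal Stopping.** Fix a binary tree whose leaves are the states, whose inner vertices have two children, and whose paths from the root have at most $D=O(\log n)$ vertices. The set of leaves below a vertex is a *cell*.

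A *table* holds two sets $C,U$ and supports the following *calls*.

- Insert one state into $C$ or $U$, or remove one.
- Given reals $\xi_1,\xi_2$, put $u=\pi(\xi_1c^C+\xi_2q^C)$. Return $u(x)$ for a given state, or return, for a given cell $G$,
$$\Sigma(G)=\sum_{G\cap U}u,\qquad N(G)^2=\sum_{G\cap U}u^2 .$$

Tables are constructed in Section 5. In Sections 3 and 4, *cost* means the number of calls and ordinary operations. Each procedure receives a table holding its model and restores it on exit. Comparisons involving $N(G)\ge0$ are made by squaring.

Two searches cost $O(D)$ each.

(S1) *If $N(X)>0$, find $x\in U$ with $|u(x)|\ge N(X)/\sqrt n$.* Descend from the root, always to a child with the larger value of $N(G)^2/|G|$.

(S2) *If $\Sigma(G)+N(G)>0$, find $x\in G\cap U$ with $u(x)>0$.* Since $\Sigma$ is additive and $N$ is subadditive, some child satisfies the same inequality. At a leaf the inequality says $u(x)+|u(x)|>0$.

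The next procedure either finds many states at which to continue, or shows that stopping is optimal at many states. In the second case it need not identify them. Put $\Lambda=4n^2$.

**Theorem 2.** *For a model $M$, a real $k$ and integers $1\le b\le m$, there is a procedure $\mathrm{Probe}(M,k,b,m)$ of cost $\tilde O(m)$ which returns a list $A$, admissible at $k$, with $|A|\le b$. If $|A|<b$, it also returns a number $\theta\ge\mathcal E_k(M/A)$ such that either $\theta=0$ or at least $m$ states of $U$ have $d_k\ge\theta/\Lambda$.*

The procedure keeps a list $A$ of eliminated states, a queue of states of positive mass, and a working pool $W$, initially $U$. A state leaves $W$ when it is queued or discarded. We write $\rho=\pi r_k^{C\cup A}$ for the current mass, and $\Sigma,N$ refer to $\rho$ and $W$. *At the moment when $A$ and the queue together contain $b$ states, the procedure returns $A$ followed by the queue.* The work is divided into phases, each with a scale $t$. Initially $t=\infty$.

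*Step 1.* If $N(X)=0$, return $A$ and $\theta=0$. Otherwise find $x$ by (S1) and replace $t$ by $\min(t/2,\,n|\rho(x)|)$. Start with the partition $\{X\}$. While some nonsingleton part has $N\ge t/2$, split a nonsingleton part with the largest $N$ into its two children. If the number of splits in this phase reaches $15mD$, go to Step 4.

*Step 2.* Every state of $W$ with $|\rho|\ge t/2$ is now a singleton part. Discard those with $\rho\le-4nt$. If at least $m$ states have been discarded since the start of the procedure, return $A$ and $\theta=2nt$. Otherwise queue the states with $\rho\ge t/2$.

*Step 3.* While the queue is nonempty, move its first state to $A$ and then *inspect* the root, as defined next. When the queue is empty, begin a new phase at Step 1.

Let $Y(G)$ be the total mass received in this phase by states of $G$ while they belonged to $W$, and let $\eta=t/(2D)$. An inspected cell $G$ *fires* if $Y(G)$ has grown by at least $\eta$ since its last firing, or since the start of the phase if there was none. When a nonsingleton cell fires, both children are inspected. When $\{x\}$ fires, $x$ is queued if $x\in W$ and $\rho(x)\ge t/2$.

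To evaluate $Y(G)$ we use a twin table with the same pool, which receives the eliminations of a phase only at its end. The difference of the two values of $\Sigma(G)$ accounts for the states still in $W$. When a state is queued, its increment is added to counters at the cells containing it.

*Step 4.* In each part $G$, as long as $\Sigma(G)+N(G)>0$, find a state by (S2) and queue it. If this does not end the procedure, return $A$, without the queue, and $\theta=2nt$.

*Proof of Theorem 2.* Masses never decrease, so the returned list is admissible.

*The invariant.* We claim that $\rho<t$ on $W$ after each completed inspection of the root. Let $G_1=X,\dots,G_j=\{x\}$ be the path to $x\in W$. Measure time by the number of eliminations in the phase. Let $t_0$ be the present time, and let $t_i$ be the time of the last firing of $G_i$, or zero if there was none. Then $t_i\le t_{i-1}$. If $t_i<t_{i-1}$, the cell $G_i$ was inspected at time $t_{i-1}$ and did not fire, so $x$ received less than $\eta$ between these times. At time $t_j$ its mass was less than $t/2$. Its mass is therefore now less than $t/2+D\eta=t$.

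By this claim and (S1), the scale chosen in Step 1 satisfies

$$\rho\le2t\ \text{ on }W,\qquad \max_W|\rho|\ge t/n.\tag{6}$$

Inductively, by Lemma 1, the model $(C\cup A,W)$ at the start of a phase has the same $f_k$ as $M$. Its excess is at most $2nt$. By Lemma 3a), a state discarded in this phase has $d_k\ge2nt$. This justifies its removal, and by Lemma 1 its mass remains negative. Thus discarded states contribute nothing to $\mathcal E_k(M/A)$. Since $t$ decreases, the outputs of Steps 1 and 2 are correct.

*The output of Step 4.* Let $s\ge t/2$ be the value of $N$ at the last cell split. All split cells have $N\ge s$, and all nonsingleton parts have $N\le s$. At least $15m$ split cells have no split child, because every split cell lies on the path from the root to such a cell. Hence at least $15m$ parts have $N\ge s/2$.

Let $W$ denote the pool before Step 4. Let $F$ be the set queued in that step, so $|F|<m$, and put $T=\{x\in W:d_k(x)\ge s/n\}$. Suppose that $|T|<m$. The states of $F$ have mass at most $2t\le4s$, so Lemma 3b) gives
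$$\sum_{W\setminus(T\cup F)}\rho\ \ge\ -s-4sm\ \ge\ -5sm .$$
After the removal of $F$, every part has $\Sigma\le-N$. At least $13m$ parts with $N\ge s/2$ avoid $T\cup F$, and each contributes at most $-s/2$ to this sum. Any other singleton contributes at most zero, and any other nonsingleton $G$ contributes at most $s|G\cap T|$. The sum is thus at most $-5.5\,sm$, a contradiction. So $|T|\ge m$, and the states of $T$ have $d_k\ge t/(2n)=\theta/\Lambda$.

*The cost of Step 3.* Let $A'$ be the set eliminated in a phase, and let $\rho^0$ be the mass at its start. Lemma 2 and (6) give

$$\sum_{x\in W\setminus A'}[\rho(x)-\rho^0(x)]+\sum_{x\in A'}\rho^0(x)^-\le2t|A'|,\tag{7}$$

where $W$ is taken at the start of the phase and $\rho$ at its end.

Suppose that $e\ge|A'|$ states are queued in the phase. At most $De$ firings have a state queued below them during the same inspection of the root. Call an increment of mass at $x\in W$ *ordinary* if $x$ is not queued in the inspection that follows it. Every other firing of a cell is due to new ordinary increments of total size at least $\eta$, since no state below the cell can be queued unless the cell fires.

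By the invariant, the ordinary increments at a state $x\in A'$ total at most $\rho^0(x)^-+t$. By (7), all ordinary increments total at most $3te$. Each is counted by at most $D$ cells. So there are at most $De+3teD/\eta=O(D^2e)$ firings, and Step 3 costs $\tilde O(b)$ over all phases.

*The cost of Steps 1, 2 and 4.* A phase that reaches Step 4 is the last one and costs $\tilde O(m)$. Consider phases $1,\dots,J$, none of which reaches Step 4. From here on, let $t_j,W_j,\rho^j$ denote the scale, initial pool and initial mass of phase $j$. Let $e_j$ be the number of its eliminations. Put
$$\varphi(u)=\min(1,4u^2),\qquad \Phi_j=\sum_{x\in W_j}\varphi(\rho^j(x)/t_j).$$
Each split cell contributes at least 1 to $\Phi_j$, so phase $j$ has at most $D\Phi_j$ splits. Each final part contributes at most 1, so $\Phi_J\le15mD$. We show that $\sum_j\Phi_j=\tilde O(m)$.

Let $j(x)\le J$ be the last phase with $x\in W_j$, and put $\bar\rho(x)=|\rho^{j(x)}(x)|$. For $i<j(x)$ put $\delta_i(x)=\rho^i(x)^--\rho^{i+1}(x)^-\ge0$. Since masses increase, and by (7),
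$$|\rho^j(x)|\le\bar\rho(x)+\sum_{j\le i<j(x)}\delta_i(x),\qquad \sum_x\delta_i(x)\le2t_ie_i .$$
Now use $\varphi(u+u')\le2\varphi(u)+4u'$ for $u,u'\ge0$, together with $\sum_{j\le i}1/t_j\le2/t_i$. We obtain

$$\sum_{j\le J}\Phi_j\le2\sum_x\sum_{j\le j(x)}\varphi(\bar\rho(x)/t_j)+16b.\tag{8}$$

For $j<j(x)$ we have $\bar\rho(x)/t_j<4n$. Indeed, if $\rho^{j(x)}(x)\ge0$, this follows from (6). Otherwise $\bar\rho(x)\le\rho^j(x)^-<4nt_j$, because $x$ was not discarded in phase $j$. The ratios $\bar\rho(x)/t_j$ at least double from one phase to the next. Hence the inner sum in (8) is $O(\log n)$ times its last term.

At most $b+m$ states have $j(x)<J$, so the last terms total at most $b+m+\Phi_J$. This proves $\sum_j\Phi_j=\tilde O(m)$.

Finally, a phase with $\Phi_j<1$ changes neither $W$ nor $\rho$. By (6), at most $\log_2n$ such phases occur in succession. Thus the number of phases is also $\tilde O(m)$. ∎

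**Corollary 1.** *For any model and any $k$, the function $f_k$ can be calculated on $U$ at cost $\tilde O(|U|+1)$.*

*Proof.* Take $b=m=|U|+1$. The procedure must return $\theta=0$. Then $\alpha_M\le k$ outside $A$, and $f_k=r_k^{C\cup A}$ by Lemma 1. ∎

**4. The Bracketing Algorithm for the GGI.** Corollary 1 compares all indices with a given number $k$. To use it recursively we need levels $k$ that divide the states well. Bisection alone does not give a bound in terms of $n$, since the indices may cluster on arbitrarily small scales. We look instead for the following object.

A *$(b,m)$-bracket* for $M$ is a pair $a\le z$, where $a=-\infty$ and $z=+\infty$ are allowed, together with these data.

(B1) If $a$ is finite: a list of $b$ states admissible at $a$.

(B2) If $z$ is finite: a list $A$ of fewer than $b$ states, admissible at $z$, and a number $\theta\ge\mathcal E_z(M/A)$. Either $\theta=0$, or at least $m$ states have $d_z\ge\theta/(4\Lambda)$.

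(B3) If $a<z$: a list admissible at $z$ and a disjoint set of states with $\alpha_M\le a$, containing $b$ states altogether. The list is empty if $z=+\infty$.

**Lemma 4.** *For a nonempty pool, a $(1,1)$-bracket can be found at cost $\tilde O(1)$.*

*Proof.* Let $k_0=\sum_U\pi c^C/\sum_U\mu$, so that $\sum_U\rho_{k_0}=0$. If $\rho_{k_0}$ vanishes on $U$, take $a=z=k_0$, any state for (B1), and $A=\varnothing$, $\theta=0$ for (B2).

Otherwise apply (S1) to $\rho_{k_0}$, and let $s>0$ be the absolute mass found. Put $k=k_0+s/(3\sum_U\mu)$. At level $k$ we have $\Sigma(X)=-s/3$ and $N(X)\ge2s/3$, so (S2) finds a state of positive mass. By the Cauchy–Schwarz inequality, $\mathcal E_k\le\mathcal E_{k_0}\le ns$. Lemma 3b) with $T=\varnothing$ shows that some state has $d_k\ge s/(3n)$. Hence we may take $a=z=k$, $A=\varnothing$ and $\theta=ns$. ∎

Put $H=1+\ln n$ and $K=\lceil2H^2\rceil$. Let $b\ge1$ be a power of $K$, and let $|U|\ge2b$. We describe a procedure $\mathrm{Bracket}(M,b)$ that finds a $(b,Kb)$-bracket, justifying each step as we go.

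The procedure keeps numbers $a<z$, a list $A^*$ admissible at $z$, and a disjoint set $B^*\subseteq\{\alpha_M\le a\}$. Initially $a=-\infty$, $z=+\infty$ and $A^*=B^*=\varnothing$. Put
$$M^*=(C\cup A^*,\ U\setminus(A^*\cup B^*)).$$
By Lemma 1, $M^*$ and $M$ have the same $f_k$ on the pool of $M^*$ for every finite $k\in[a,z]$. We may therefore append to $A^*$ any list admissible at $z$ in $M^*$, and add to $B^*$ any state with $\alpha_{M^*}\le a$.

The interval is narrowed by *tests*. A test of $k\notin(a,z)$ does nothing. A test of $k\in(a,z)$ runs $\mathrm{Probe}(M,k,b,Kb)$. If $b$ states are returned, we set $a=k$ and keep the output as (B1). Otherwise we set $z=k$ and keep the output as (B2). Given at most $n$ numbers, a binary search with $O(\log n)$ tests leaves none of them in $(a,z)$.

States are added to $A^*$ and $B^*$ one at a time. *As soon as $|A^*|+|B^*|=b$, the procedure returns $(a,z)$ with $A^*,B^*$ as (B3).* Until then the pool of $M^*$ has more than $b$ states.

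*Step 1.* Find a $(\lceil b/K\rceil,b)$-bracket $(a',z')$ for $M^*$. Use Lemma 4 if $b=1$ and $\mathrm{Bracket}(M^*,b/K)$ otherwise. Test $a'$ and $z'$. There are now three possibilities.

- If $z\le a'$, append the list (B1) of the smaller bracket to $A^*$ and repeat Step 1.
- If $a'\le a<z\le z'$, add its data (B3) to $A^*$ and $B^*$ and repeat Step 1.
- If $z'\le a$, take its data (B2), denoted $(A,\theta)$, and go to Step 2.

Step 1 is performed at most $K$ times. In the third case, if $\theta>0$, there are $b$ states whose deficits at $z'$ in $M^*$ are at least $\theta/(4\Lambda)$. Deficits are nondecreasing in $k$. So, for the present interval and all later ones,

$$\text{at least } b \text{ states have } d_a\ge\theta/(4\Lambda)\text{ in }M.\tag{9}$$

We do not know these states. The remaining steps either identify enough states for (B3) or reduce the bracket to a point.

*Step 2.* Write $C'=C\cup A^*$. Calculate all indices of the small model $M'=(C',A)$ by the procedure Index described below. Nothing is needed if $A$ is empty, as it is when $b=1$. All these indices are at least $z'$. Reorder $A$ by nonincreasing $\alpha_{M'}$, which keeps it admissible at $z'$.

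By binary search, arrange that none of these indices lies in $(a,z)$. Append the initial segment $A_1=\{\alpha_{M'}\ge z\}=\{\alpha_{M'}>a\}$ to $A^*$. Lemma 1 for $M'$ gives $r_a^{C'\cup A_1}\le0$ on $A\setminus A_1$. On the rest of the pool,
$$r_a^{C'\cup A_1}\le r_{z'}^{C'\cup A_1}\le r_{z'}^{C'\cup A}.$$
Consequently the new model has $\mathcal E_a(M^*)\le\theta$.

*Step 3.* Let $a_0$ be the current value of $a$. Masses and $\mu$ now refer to $M^*$. Select $b$ states by applying (S1) to $\mu$ repeatedly, each time removing the selected state temporarily from the pool. Then $\mu(y)\le n\mu(x)$ whenever $x$ is selected and $y$ is not.

For selected $x$ put $k_x=a_0+2\theta/\mu(x)$. If $k>k_x$, then $\rho_k(x)<-\theta\le-\mathcal E_k$. Thus $\alpha_{M^*}(x)\le k_x$ by Lemma 3a). By binary search arrange that no $k_x$ lies in $(a,z)$, and add to $B^*$ all selected states with $k_x\le a$.

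If the procedure has not ended, some selected state remains, and all remaining selected states have $k_x\ge z$. It follows that $\theta>0$, that $z$ is finite, and that $(z-a)\mu\le2n\theta$ on the pool. So the quantity
$$V=(z-a)\sum_{\text{pool of }M^*}\mu$$
is at most $2n^2\theta$. Put $\varepsilon=\theta/(16n\Lambda)$. Test the midpoint of $(a,z)$ repeatedly until $V\le\varepsilon/(4\Lambda)$. This takes $O(\log n)$ tests.

*Step 4.* Run $\mathrm{Probe}(M^*,z,b,Kb)$ and append its list to $A^*$. By Lemma 2, $V$ does not increase. If the procedure has not ended, the probe also returned a number $\theta_1$. By Lemma 3c), the new model has $\mathcal E_a(M^*)\le\theta_1+V$.

Suppose first that $\theta_1\le\varepsilon$. Then $\mathcal E_a(M^*)\le2\varepsilon$. The states in (9) have $\alpha_M<a$, so they are not in $A^*$. As long as $|B^*|<b$, one of them is in the pool, with $\rho_a\le-d_a\le-4n\varepsilon$. The search (S1) therefore returns a state with $|\rho_a|\ge4\varepsilon>\mathcal E_a(M^*)$. Its mass must be negative, and Lemma 3a) allows us to add it to $B^*$. Repeat this until the procedure ends.

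Suppose now that $\theta_1>\varepsilon$. By Theorem 2 and Lemma 3c), at least $Kb$ states have
$$d_a\ge\theta_1/\Lambda-2V\ge\theta_1/(2\Lambda)$$
in $M^*$, and hence in $M$. By Lemma 1, $r_a^{C\cup A^*}\le0$ on $B^*$, so $\mathcal E_a(M/A^*)=\mathcal E_a(M^*)\le2\theta_1$. Thus $(A^*,2\theta_1)$ satisfies (B2) at the point $a$. We already hold (B1) at $a$, and we return the bracket $(a,a)$.

This completes the procedure Bracket. The procedure $\mathrm{Index}(M)$ calculates $\alpha_M$ on $U$ as follows.

If $U=\{x\}$, return $c^C(x)/q^C(x)$. If $|U|\ge2$, let $b$ be the largest power of $K$ with $2b\le|U|$, and let $(a,z)=\mathrm{Bracket}(M,b)$. Apply Corollary 1 at each finite endpoint. This identifies the states with index $a$ or $z$, and also the sets
$$U_1=\{\alpha_M>z\},\qquad U_2=\{a<\alpha_M<z\},\qquad U_3=\{\alpha_M<a\}.$$
Apply Index to each of the following models that has a nonempty pool:
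$$(C,U_1),\qquad (C\cup\{\alpha_M\ge z\},U_2),\qquad (C\cup\{\alpha_M\ge a\},U_3).$$

**Theorem 3.** *For every model, the procedure Index calculates $\alpha_M$ exactly on $U$ at cost $\tilde O(|U|)$, using $O(\log n)$ tables.*

*Proof.* By Lemma 1, the three models have the same $f_k$ as $M$ for $k\ge z$, for $a\le k\le z$ and for $k\le a$, respectively. Their indices are therefore those of $M$.

Each $U_i$ misses at least $b$ states of $U$. For $U_3$ this follows from (B1), and for $U_2$ from (B3). For $U_1$ we use (B2). If $\theta>0$, at least $Kb$ states have a positive deficit at $z$. If $\theta=0$, all states outside $A$ have index at most $z$, and there are more than $b$ of them. When one of (B1)–(B3) does not apply, the corresponding set is empty.

Next consider the changes of model. Passing between $M$ and $M^*$ takes $O(b)$ calls. Passing to the three models in Index takes $O(|U|)$ calls. For the model $M'$ in Step 2 we use a spare table and its twin, whose pools are empty and are filled with $A$. The pool shrinks by a factor of at least $K$ at each nested use of a spare table, so $O(\log n)$ tables suffice. Every change of the eliminated set outside Probe is passed to all tables, which adds a logarithmic factor.

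Let $\mathcal B(b)$ be the largest cost of $\mathrm{Bracket}(\cdot,b)$, and let $\mathcal I(j)$ be the largest cost of Index on at most $j$ states. Apart from recursive calls, Bracket makes $O(K+\log n)$ probes of cost $\tilde O(Kb)$ and does $\tilde O(b)$ other work. In Index we have $|U|<2Kb$. Since $K=O(\log^2n)$, there is a number $\lambda=\tilde O(1)$ such that $\mathcal B(1),\mathcal I(1)\le\lambda$ and

$$\mathcal B(b)\le K\mathcal B(b/K)+\mathcal I(b/K)+\lambda b\qquad(b>1).\tag{10}$$

Moreover, Index on $j\ge2$ states costs at most

$$\mathcal B(b)+\lambda b+\sum_{i=1}^3\mathcal I(j_i),\qquad j_i\le j-b,\quad \sum_i j_i\le j.\tag{11}$$

Put $\lambda_1=2\lambda(H+1)$. We prove by induction that $\mathcal I(j)\le\lambda_1j(1+\ln j)$. Write $b=K^i\le j/2$, so $i+1\le H$. Iterating (10) and using the induction hypothesis,
$$\mathcal B(b)/b\le(i+1)\lambda+i\lambda_1H/K\le\lambda H+\lambda_1/2=\lambda_1-\lambda .$$
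The expression (11) is therefore at most
$$\lambda_1b+\lambda_1j\,[1+\ln(j-b)]\le\lambda_1j(1+\ln j),$$
because $j\ln(1-b/j)\le-b$. ∎

**5. The Tables and the Proof of the Main Theorem.** So far the transition graph has played no role. We now use it to implement the calls.

**Lemma 5.** *Under the assumptions of Theorem 1, the vector $\pi$, a tree of cells and a table with $C=U=\varnothing$ can be prepared in $\tilde O(n\ell^2)$ operations. Each call then takes $\tilde O(\ell^2)$ operations.*

*Proof.* *Separators.* A tree of bags has a bag whose removal leaves components that can be put into two groups, each with at most two thirds of the bags. Remove the states of that bag, join the components of each group into a tree, and continue recursively. In $\tilde O(n\ell)$ operations this gives a rooted tree with $O(n)$ nodes and depth $O(\log n)$, with the following properties.

Node $i$ carries sets $S_i\subseteq X_i$ with $|S_i|\le\ell+1$, and $X_i=X$ at the root. A node has at most two children. Their sets $X_j$ partition $X_i\setminus S_i$ and are not joined by any edge.

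Let $\partial_i$ be the union of the sets $S_j$ over the proper ancestors of $i$. Every edge leaving $X_i$ ends in $\partial_i$. The sets $O_i=\partial_i\cup S_i$ have size at most $\sigma=O(\ell\log n)$, and $\partial_j=O_i$ for each child $j$ of $i$.

To form the cells, split $X_i$ into $S_i$ and $X_i\setminus S_i$. Split the latter into the sets of the children, and split $S_i$ by repeated halving. Omit empty sets and repetitions. The resulting depth is $O(\log n)$.

We find $\pi$ by Gaussian elimination in $I-P$, taking the sets $S_i$ from the leaves upward. The pivots are positive, as in (3). A pivot in $S_i$ involves only rows and columns in $O_i$, so the total work is $\tilde O(n\sigma^2)$.

*Stored quantities.* Let $\hat P$ be $P$ with the two extra columns $c$ and $q$. A hat over a set of columns means that these two are included. For the analysis put $P_i=\hat P^{\,C\cap X_i}$. Let $R_i$ be the matrix with rows $\pi(x)P_i(x,\hat\partial_i)$, $x\in U\cap X_i$. At node $i$ we store the small matrices
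$$F_i=(P_i-\hat P)_{\partial_i,\hat\partial_i},\qquad s_i=\mathbf 1^\top R_i,\qquad \Gamma_i=R_i^\top R_i .$$

They can be obtained from those of the children. In the formulas below, sums run over the children $j$ of $i$. Let $C'=C\cap(X_i\setminus S_i)$. Since no edge joins the sets of different children, $\hat P^{C'}(x,\cdot)=P_j(x,\cdot)$ for $x\in X_j$. For the same reason, the $O_i\times\hat O_i$ block of $\hat P^{C'}$ is
$$J_i=\hat P_{O_i,\hat O_i}+\sum_jF_j .$$
Let $\Delta$ be the diagonal matrix on $S_i$ indicating $C\cap S_i$. Define the $\hat O_i\times\hat\partial_i$ matrix $T_i$ to be the identity in the rows $\hat\partial_i$, and to equal
$$\big(I-\Delta (J_i)_{S_i,S_i}\big)^{-1}\Delta\,(J_i)_{S_i,\hat\partial_i}$$
in the rows $S_i$. The inverse exists because the nonnegative matrix $(J_i)_{S_i,S_i}$ has row sums below 1. Formula (2), applied to $C'$ and $C\cap S_i$, gives

$$P_i(x,\hat\partial_i)=\hat P^{C'}(x,\hat O_i)\,T_i\qquad(x\in X).\tag{12}$$

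Let $\Pi$ be diagonal on $O_i$, with entries $\pi(x)$ on $U\cap S_i$ and zero elsewhere. Then (12) yields

$$\begin{aligned}
F_i&=(J_iT_i)_{\partial_i,\hat\partial_i}-\hat P_{\partial_i,\hat\partial_i},\\
s_i&=\Big(\mathbf 1^\top\Pi J_i+\sum_js_j\Big)T_i,\\
\Gamma_i&=T_i^\top\Big(J_i^\top\Pi^2J_i+\sum_j\Gamma_j\Big)T_i .
\end{aligned}\tag{13}$$

We also store $J_i$, $T_i$ and all intermediate results in these formulas. This is a bounded number of matrices with $O(\sigma)$ rows and columns. If $C=U=\varnothing$, then $\Delta$, $\Pi$, $F_i$, $s_i$ and $\Gamma_i$ vanish, and initialization takes $\tilde O(\sigma^2)$ operations per node.

*Queries.* Put $\zeta_i=(\xi_1,\xi_2)^\top$ at the root and $\zeta_j=T_i\zeta_i$ for each child $j$ of $i$. By (12) and induction,
$$\xi_1c^C(x)+\xi_2q^C(x)=P_i(x,\hat\partial_i)\,\zeta_i\qquad(x\in X_i).$$
Hence $\Sigma(X_i)=s_i\zeta_i$ and $N(X_i)^2=\zeta_i^\top\Gamma_i\zeta_i$. The individual values on $S_i$ are obtained from $J_iT_i\zeta_i$. Every cell is a subset of some $S_i$ or a union of at most two sets $X_i$. A query therefore takes $O(\sigma^2\log n)$ operations.

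*Updates.* A change concerning a state $y$ affects only the nodes with $y\in X_i$. They form a path, which we process upward.

Suppose that the changes in the inputs of a node are given as sums of $O(1)$ outer products of vectors. The change in each intermediate result can then be found in the same form in $O(\sigma^2)$ operations. For sums and transposes this is clear. For products use $A'B'-AB=(A'-A)B'+A(B'-B)$. For the inverse use the Woodbury identity.

It remains to keep the number of outer products from growing along the path. By (3), inserting $y$ into $C$ or removing it changes $P_i$ by a matrix of rank at most one. The same then holds for $F_i$ and $R_i$, so $\Gamma_i$ changes by rank at most two. A change of $U$ adds or removes one row of $R_i$. Thus in all cases the changes of $F_i,s_i,\Gamma_i$ have rank at most two.

If the left factors or the right factors of a sum of outer products are linearly dependent, one term can be absorbed into the others. When both families are independent, the number of terms equals the rank. So $O(\sigma)$ operations reduce each change to at most two terms before it is passed to the parent. An update takes $O(\sigma^2\log n)$ operations. ∎

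*Proof of Theorem 1.* Prepare $O(\log n)$ tables, and insert all states into the pool of the first table and its twin. Apply Index to $(\varnothing,X)$. By Theorem 3 and Lemma 5, this calculates $\alpha$ in $\tilde O(n\ell^2)$ operations.

For a terminal reward $g$, the value function $v=\max(g,c+Pv)$ satisfies
$$v-g=[\,c+Pg-g+P(v-g)\,]^+.$$
Replace $c$ by $c+Pg-g$. Since $P$ has $O(n\ell)$ nonzero entries, this takes $O(n\ell)$ operations. Then $v=g+f_0^+$, and Corollary 1 and Lemma 5 apply. ∎

For bounded treewidth, a decomposition can be found in linear time (Bodlaender (1996)), so the bound is $\tilde O(n)$ even if none is supplied. If $X=\{1,\dots,n\}$ and $p(x,y)=0$ for $|x-y|>\ell$, intervals of $\ell+1$ states serve as bags. For a planar transition graph, repeated use of the separator theorem of Lipton and Tarjan (1979) gives width $O(\sqrt n)$, and hence the bound $\tilde O(n^2)$.

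**6. A Comparison with Earlier Algorithms.** The algorithms of Varaiya, Walrand and Buyukkoc (1985), Niño-Mora (2007) and Sonin (2008) have cubic complexity. The exponent of Gast, Gaujal and Khun (2023) falls as matrix multiplication improves, but its authors observe that their scheme cannot go below $5/2$. Theorem 1 has a smaller exponent whenever $\ell\le n^{3/4-\epsilon}$ for a fixed $\epsilon>0$. It gives no improvement for dense chains.

For small treewidth, Asadi et al. (2020) evaluate one policy in $O(n\ell^2)$ operations. One such evaluation for each successive index gives $O(n^2\ell^2)$, and Theorem 1 removes nearly a factor of $n$ from this bound. Cryer (1983) solves the complementarity problem for a tridiagonal M-matrix in linear time, which covers a single stopping problem for a birth and death chain.

Dong, Lee and Ye (2021) solve linear programs of small treewidth in nearly linear time. Their method is randomized and approximate, and its cost depends on the accuracy. Graur, Sidford and Tu (2026) give exact algorithms for general discounted decision processes, with bounds that are at least cubic and depend on the discount factor. We know of no published exact, nearly linear algorithm for all indices of a chain of bounded treewidth.

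Several ingredients have precedents.

- Admissible elimination is the algorithm of Sonin (1999) and, in the language of complementarity problems, of Chandrasekaran (1970).
- The movement of mass in Lemma 2 is that of the divisible sandpile; see Levine and Peres (2009).
- Fixing a decision once its margin exceeds the remaining error goes back to Tardos (1986) and Ye (2005).
- The inspections in Section 3 resemble threshold schemes for distributed counting; see Cormode, Muthukrishnan and Yi (2011).
- Narrowing an interval by tests is the principle of the parametric search of Megiddo (1979). Recursion on nested parametric solutions appears in Gallo, Grigoriadis and Tarjan (1989).
- Section 5 combines nested dissection (George (1973)) with low rank updates of matrix formulas (see van den Brand (2021)). Related tree structures, including searches for large coordinates, are used by Dong, Lee and Ye (2021) and Dong et al. (2022).

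What we add is the budgeted procedure of Theorem 2 and the construction of brackets. Together they make the number of calls nearly linear, whatever the numerical data.

**7. Extensions and Open Problems.** Sections 3–5 and Lemmas 1–3 use only that $q>0$ and that the row sums of $P$ are below 1. For any positive function $q$ on $X$, extended by $q(x_*)=0$, equation (4) for the full model gives $f_k(x)=\max_{\tau>0}E_x\sum_{i<\tau}(c-kq)(Z_i)$. The same algorithm therefore calculates
$$\sup_{\tau>0}\frac{E_x\sum_{i<\tau}c(Z_i)}{E_x\sum_{i<\tau}q(Z_i)}$$
for all $x$, within the bound of Theorem 1. The choice $q\equiv1$ gives the reward per unit of time under a variable discount. As Sonin (2008) points out, that index is in general not proportional to $\alpha$.

We have not optimized the power of the logarithm, which is large, and we make no claim about bit complexity or rounding errors. A simple and numerically stable version would be useful. It also remains open here whether fast matrix multiplication can reduce the factor $\ell^2$ while keeping the algorithm exact, deterministic and nearly linear in $n$.
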